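\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}

\title[Quasi-interpolation in high dimensions]{The sharp curse of dimensionality for positive quasi-interpolation with random centers on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 41A25, 41A36, 41A63, 65C05, 65D15}
\keywords{Stochastic quasi-interpolation; Curse of dimensionality; Lower bounds; Radial kernels; Boundary layer}

\begin{abstract}
Gao, Hu, Sun and Zhou recently proposed rational quasi-interpolation at random centers as a partial remedy for the curse of dimensionality. We determine how much of the curse remains for $1$-Lipschitz functions on $[0,1]^d$ and the mean $L^p$-error, $1\le p\le2$. With $N$ independent uniform centers, the best error over all nonnegative radial kernels is, up to absolute constants,
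\[
\min\{1,\ N^{-1/d}+\sqrt d\,N^{-3/(2d)}\}
\]
for all $N$ and $d$. A small fixed accuracy therefore costs $d^{d/3}e^{O(d)}$ centers. The Gaussian kernel attains this order. The lower bound also covers Shepard and nearest neighbor weights. Reflecting the Gaussian at the faces lowers the error to order $N^{-1/d}$. This order is optimal among all convex combinations of $N$ function values whose centers and weights do not depend on the target. We also find the exact leading constants in specified high-dimensional regimes.
\end{abstract}

\maketitle

\section{\textsl{Introduction}}

A quasi-interpolant is assembled directly from function values, with no linear system to solve \cite{BJ}. This makes it attractive in high dimensions, where the centers are often random \cite{GSWZ}. Gao, Hu, Sun and Zhou \cite{GHSZ} study the scheme
\begin{equation}\label{eq:Q}
Q_h^rf(x)=\sum_{j=1}^Nf(X_j)\frac{\psi_h(x-X_j)}{\sum_{l=1}^N\psi_h(x-X_l)},\qquad \psi_h=h^{-d}\psi(\cdot/h),
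\end{equation}
of Shepard type \cite{Sh}, where $\psi\ge0$ and the $X_j$ are independent samples from a convex domain in $\R^d$. Writing $\omega_f$ for the modulus of continuity of $f$, they prove
\[
\PP\{\|Q_h^rf-f\|_1>\epsilon\}\le4\exp\{-CN\epsilon^2\}
\]
whenever $\omega_f(h)$ and $(Nh^d)^{-1/2}$ are small compared with $\epsilon$. They interpret this as a partial mitigation of the curse of dimensionality. The constants in the inequality and in its hypotheses may depend on $d$, however. We ask how many centers the scheme needs in dimension $d$, and how many can be saved by changing the kernel.

For fixed $d$, the optimal $L^p$-order for Lipschitz functions from exact values at random centers is $N^{-1/d}$, with a logarithmic loss when $p=\infty$; see \cite{BDKKW}, \cite{HKNPU}, \cite{KK}, \cite{KNS}. Our concern is the dependence on $d$. The usual estimates, including the bias estimate in \cite{GHSZ}, bound $|f(x)-f(y)|$ through $|x-y|$. In the unit cube, a typical point is at distance at least $c\sqrt d\,N^{-1/d}$ from all centers. Such estimates therefore call for about $d^{d/2}$ centers. That many are needed if the target may depend on the centers, as the distance to the set of centers shows. For a target fixed in advance, randomization can help greatly \cite{Ku}.

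We work with a target fixed in advance, as in \cite{GHSZ}. Throughout, $\Omega=[0,1]^d$ and $1\le p\le 2$. Let $\Err_p^+(N,d)$ be the best mean $L^p$-error on $1$-Lipschitz functions among rules that form convex combinations of $N$ function values, with centers and weights not depending on the target. Let $\Err_p^{\rm dist}(N,d)$ be the best error when, in addition, the centers are independent and uniform and the weights at $x$ are computed from $x$ and the distances $|x-X_j|$. The latter class contains \eqref{eq:Q} for every nonnegative radial kernel and every bandwidth. Our main results, Theorems \ref{th:pos} and \ref{th:dist}, state that
\begin{align}
\Err_p^+(N,d)&\asymp N^{-1/d},\label{eq:main1}\\
\Err_p^{\rm dist}(N,d)&\asymp\min\{1,\ N^{-1/d}+\sqrt d\,N^{-3/(2d)}\}\label{eq:main2}
\end{align}
for all $N,d\ge1$. Here and below, $c$, $C$ and the constants implied by $\asymp$ are positive and \emph{absolute}. The Gaussian kernel attains \eqref{eq:main2}, and the Gaussian reflected at the faces attains \eqref{eq:main1}.

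For a small fixed accuracy, the Gaussian scheme thus needs only $d^{d/3}e^{O(d)}$ centers. No nonnegative radial kernel improves the exponent $1/3$; this applies in particular to both kernels tested in \cite{GHSZ}. Reflection makes the cost exponential in $d$, and positivity prevents anything better.

We also find leading constants. Put
\[
h_*=(2\pi e)^{-1/2}N^{-1/d},\qquad \gamma=\max_{u>0}\frac{1-e^{-u^2/2}}{u}=0.451\ldots
\]
Then, with the explicit number $\beta>0$ defined in \eqref{eq:beta},
\begin{align*}
\Err_2^+(N,d)&\sim\gamma h_*&&\text{if } d\to\infty\text{ and }N^{1/d}\to\infty,\\
\Err_p^{\rm dist}(N,d)&\sim\sqrt{\beta dh_*^3}&&\text{if } N^{1/d}/d^{1/3}\to\infty\text{ and }N^{1/d}/d\to0 .
\end{align*}
We are not aware of earlier two-sided bounds for these rules that are uniform in the dimension.

The upper bounds follow the two phases of \cite{GHSZ}, convolution and then discretization. Reflection is a classical boundary correction \cite{Sc}. The bandwidth $h_*$ corresponds to the entropy threshold for importance sampling of Chatterjee and Diaconis \cite{CD}; see also \cite{BM} for density estimation with exponentially many samples. The lower bounds use test functions in the spirit of Korovkin \cite{Ko}.

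The last term in \eqref{eq:main2} has a geometric origin. A typical point has about $dh$ coordinates within $h$ of an endpoint. Radial averaging moves their distribution inward by about $h$, and a Lipschitz function detects the total displacement $\sqrt{dh}\cdot h$. The tendency of nearest neighbors in high dimensions to lie closer to the mean of the data is known from the study of hubness \cite{RNI}. We show that no choice of radii and nonnegative weights avoids its cost.

Section 2 contains the definitions and three lemmas. Section 3 states and proves the main results. Section 4 gives two examples concerning their hypotheses.

\section{Mathematical preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\Lip$ for the set of $1$-Lipschitz functions on $\Omega$.

\begin{definition}
A \emph{positive rule} with $N$ centers is a random operator
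\[
Qf(x)=\sum_{j=1}^Nw_j(x)f(X_j),\qquad w_j\ge0,\quad\sum_{j=1}^Nw_j=1 .
\]
The centers $X_j\in\Omega$ and the jointly measurable weights may have any joint law that does not depend on $f$. It is a \emph{distance rule} if the centers are independent and uniform on $\Omega$, and each $w_j(x)$ is a Borel function of $(x,|x-X_1|,\dots,|x-X_N|)$.
\end{definition}

Distance rules include inverse distance weighting and weighted nearest neighbor averages. They also include \eqref{eq:Q} with radial $\psi\ge0$, even if the bandwidth varies with $x$. If the denominator vanishes, one may use equal weights or the nearest center. We define
\[
\Err_p(Q)=\sup_{f\in\Lip}\big(\E\|Qf-f\|_p^p\big)^{1/p},
\]
and let $\Err_p^+(N,d)$ and $\Err_p^{\rm dist}(N,d)$ be its infima over the two classes. Both $\Err_p(Q)$ and $\sup_{f\in\Lip}\E\|Qf-f\|_p$ lie between $\Err_1(Q)$ and $\Err_2(Q)$. Hence \eqref{eq:main1} and \eqref{eq:main2} apply equally to the mean error used in \cite{GHSZ}.

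Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$. For $s,t\in[0,1]$, set $\bar s=\min\{s,1-s\}$ and
\begin{gather*}
z_h(s)=\int_0^1\varphi_h(s-t)\,dt,\qquad g_h(s,t)=\frac{\varphi_h(s-t)}{z_h(s)},\\
\tilde g_h(s,t)=\sum_{n\in\mathbb Z}\big[\varphi_h(s-t-2n)+\varphi_h(s+t-2n)\big].
\end{gather*}
Thus $g_h(s,\cdot)$ is the density of $s+hZ$ conditioned on $[0,1]$, and $\tilde g_h(s,\cdot)$ is the density of $s+hZ$ folded into $[0,1]$ by reflections. With $k(x,y)=\prod_ig_h(x_i,y_i)$, define
\begin{equation}\label{eq:TQ}
T_hf(x)=\int_\Omega k(x,y)f(y)\,dy,\qquad Q_h^rf(x)=\frac{\sum_jk(x,X_j)f(X_j)}{\sum_jk(x,X_j)},
\end{equation}
where the centers are independent and uniform. These are the function $f_{\min}$ of \cite{GHSZ} and the scheme \eqref{eq:Q} for the Gaussian kernel. Replacing $g_h$ by $\tilde g_h$ defines $\tilde T_h$ and $\tilde Q_h^r$.

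\begin{lemma}\label{le:kernel}
Let $0<h\le1/2$. Then $z_h\ge1/3$, $1-z_h(s)\le e^{-\bar s^2/(2h^2)}$ and $\int_0^1(1-z_h)\le h$. Both $g_h(s,t)$ and $\tilde g_h(s,t)$ lie between $\varphi_h(s-t)$ and $6\varphi_h(s-t)$.
\end{lemma}

\begin{proof}
We have $z_h\ge\Phi(1)-1/2>1/3$, $1-z_h(s)\le\PP\{h|Z|>\bar s\}$ and $\int_0^1(1-z_h)\le h\E|Z|$. This proves the claims on $z_h$ and $g_h$.

The folding map is $1$-Lipschitz. The preimages of $t$ other than $t$ itself form four progressions of step $2$ moving away from $[0,1]$. The $n$th point of each, $n\ge0$, is at distance at least $|s-t|+2n$ from $s$. Hence $\tilde g_h(s,t)/\varphi_h(s-t)\le1+4\sum_{n\ge0}e^{-2n^2/h^2}\le6$.
\end{proof}

The kernel $g_h$ does not preserve the uniform distribution. It maps it to the law with distribution function $S_h(t)=\int_0^1\int_0^tg_h(s,y)\,dy\,ds$. The defect near an endpoint is described by
\begin{equation}\label{eq:beta}
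H(v)=v-\int_0^\infty\Big(1-\frac{\Phi(u-v)}{\Phi(u)}\Big)du,\qquad\beta=2\int_0^\infty H(v)^2\,dv .
\end{equation}

\begin{lemma}\label{le:layer}
For $0<h\le1/2$ we have $|t-S_h(t)|\le Che^{-\bar t^2/(4h^2)}$. As $h\to0$,
\[
v-\frac{S_h(hv)}h\to H(v)>0\quad(v>0),\qquad
\beta_h:=\frac1{h^3}\int_0^1(t-S_h(t))^2\,dS_h(t)\to\beta\in(0,\infty).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:kernel},
\[
|S_h'(t)-1|=\Big|\int_0^1\varphi_h(s-t)\frac{1-z_h(s)}{z_h(s)}\,ds-(1-z_h(t))\Big|\le Ce^{-\bar t^2/(4h^2)} .
\]
By symmetry $S_h(1-t)=1-S_h(t)$, so integrating from $1/2$ gives the first claim. Next,
\[
\frac{S_h(hv)}h=\int_0^{1/h}\frac{\Phi(u)-\Phi(u-v)}{z_h(hu)}\,du\to v-H(v)
\]
by dominated convergence, since $z_h(hu)\to\Phi(u)$.

The identity $v=\int_0^\infty(\Phi(u+v)-\Phi(u-v))\,du$ gives
\[
H(v)=\int_0^\infty\Phi(-u)\Big(\frac{\Phi(u-v)}{\Phi(u)}-\frac{\Phi(-u-v)}{\Phi(-u)}\Big)du .
\]
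This is positive because $\Phi$ is strictly log-concave. Finally, $\int_0^1(t-S_h)^2(1-S_h')\,dt=0$. Therefore $\beta_h=2\int_0^{1/(2h)}(v-S_h(hv)/h)^2dv$, and dominated convergence applies by the first claim.
\end{proof}

The next lemma compares an average over a sphere with a Gaussian average. It is an equivalence of ensembles of the kind studied in \cite{DF2}. We include a proof because we need uniformity in $x$ and $h$. Put
\[
\Gamma_x(h)=\sum_{i=1}^d\int_0^1(t-x_i)^2g_h(x_i,t)\,dt .
\]

\begin{lemma}\label{le:sphere}
For $x\in\Omega$ and $0<h\le1/2$ we have $dh^2/20\le\Gamma_x(h)\le dh^2$. Moreover, for each $\eta>0$ there is $d(\eta)$ with the following property. Let $d\ge d(\eta)$, let $x\in\Omega$, and let $U$ be uniform on $\Omega$. The conditional density of $U_i$ given $|U-x|=r$ has a version that is at most $(1+\eta)g_h(x_i,\cdot)$ whenever $r^2=\Gamma_x(h)$ and $0<h\le1/2$.
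\end{lemma}

\begin{proof}
Let $V_i$ be independent with densities $g_h(x_i,\cdot)$, and let $\xi_i=(V_i-x_i)^2/h^2$. Then $\xi_i$ is the square of $Z$ conditioned on an interval $[-a,b]$ with $a,b\ge0$ and $a+b\ge2$. Its density $q_i$ satisfies
\[
\tfrac1{10}\mathbf 1_{(0,1)}(u)\le q_i(u)\le Cu^{-1/2}e^{-u/2}.
\]
So $\E\xi_i\ge1/20$, $\operatorname{Var}\xi_i\asymp1$ and $\E\xi_i^3\le C$. Integration by parts gives $\E\xi_i=1-(a\varphi(a)+b\varphi(b))/z_h(x_i)\le1$. This proves the bounds on $\Gamma_x$.

The lower bound on $q_i$ gives
\[
|\hat q_i(t)|\le\frac9{10}+\frac1{10}\Big|\frac{\sin(t/2)}{t/2}\Big|\le e^{-c\min\{t^2,1\}}.
\]
The upper bound gives $\|q_i\|_{L^{3/2}}\le C$, so $\|\hat q_i\|_{L^3}\le C$ by the Hausdorff--Young inequality.

Consider a sum of $n\ge3$ of the $\xi_i$, with variance $B^2\asymp n$. The characteristic function of the standardized sum has modulus at most $e^{-ct^2}$ for $|t|\le B$. The integral of its modulus over $|t|>B$ is at most $CBe^{-c(n-3)}$. By Lyapunov's theorem and Fourier inversion, the standardized sum has a continuous density that tends uniformly to $\varphi$ as $n\to\infty$. The convergence is also uniform in $x$ and $h$.

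Let $d\ge4$. Let $\rho$ and $\rho_i$ be the densities of $|U-x|^2$ and $\sum_{l\ne i}(U_l-x_l)^2$. Let $\rho^h$ and $\rho^h_i$ be the corresponding densities for $V$. The latter arise from the former by multiplying by $e^{-s/(2h^2)}$ and normalizing, so all four have continuous versions. For every $h$, the conditional density in question equals
\[
\frac{\rho_i(r^2-(t-x_i)^2)}{\rho(r^2)}=g_h(x_i,t)\,\frac{\rho_i^h(r^2-(t-x_i)^2)}{\rho^h(r^2)},\qquad t\in[0,1].
\]
If $r^2=\Gamma_x(h)$, then $\rho^h$ is evaluated at its mean. The ratio of the variances of $\rho^h_i$ and $\rho^h$ tends to $1$. Hence the last fraction is at most $1+o(1)$ as $d\to\infty$, uniformly in all parameters.
\end{proof}

We shall use two further facts. The von Bahr--Esseen inequality \cite{vBE} states that independent centered random variables satisfy
\begin{equation}\label{eq:vBE}
\E\Big|\sum_j\zeta_j\Big|^q\le2\sum_j\E|\zeta_j|^q,\qquad1\le q\le2 .
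\end{equation}
If $\vartheta$ is uniform on the unit sphere of $\R^d$, then $\sqrt d\,\vartheta_1$ tends to $Z$ in total variation \cite{DF1}. Consequently
\begin{equation}\label{eq:cos}
\sup_{t\in\R}\big|\E\cos(t\sqrt d\,\vartheta_1)-e^{-t^2/2}\big|\to0\qquad(d\to\infty).
\end{equation}

\section{The main results}

We first bound the errors of convolution and of discretization. We then prove matching lower bounds for the two classes of rules.

\subsection{Approximation via convolution}

\begin{lemma}\label{le:tensor}
Let $\xi,\zeta$ be random variables, each uniform on $[0,1]$. Suppose that
\[
|\E[g(\xi)(f(\xi)-f(\zeta))]|\le\kappa\|g'\|_{L^2[0,1]}\|f'\|_{L^2[0,1]}
\]
for all Lipschitz functions $f,g$ on $[0,1]$. Let $R$ be the $d$-fold tensor power of the operator $f\mapsto\E[f(\zeta)\mid\xi=\cdot\,]$. Then $\|f-Rf\|_2\le\sqrt{2\kappa}$ for all $f\in\Lip$.
\end{lemma}

\begin{proof}
Write $R=R_1\cdots R_d$, where $R_i$ acts on the $i$th variable. The operators $R_l$ and $R_l^*$ are Markov contractions of $L^2(\Omega)$, and they commute with $\partial_i$ for $i\ne l$. Hence
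\[
\langle f,f-Rf\rangle=\sum_{i=1}^d\langle R_1^*\cdots R_{i-1}^*f,\,f-R_if\rangle\le\kappa\sum_{i=1}^d\|\partial_if\|_2^2\le\kappa .
\]
Since $\|Rf\|_2\le\|f\|_2$, we have $\|f-Rf\|_2^2\le2\langle f,f-Rf\rangle$.
\end{proof}

\begin{theorem}\label{th:bias}
For $f\in\Lip$ and $0<h\le1/2$,
\begin{align}
\|f-\tilde T_hf\|_2&\le\gamma h,\label{eq:b1}\\
\|f-T_hf\|_2&\le\gamma h+C\sqrt{dh^3},\label{eq:b2}\\
\|f-T_hf\|_2&\le Ch+\sqrt{\beta_hdh^3}.\label{eq:b3}
\end{align}
\end{theorem}

\begin{proof}
The functions $\prod_i\cos(\pi n_ix_i)$, $n\in\mathbb N_0^d$, form an orthogonal basis of $L^2(\Omega)$. They are eigenfunctions of $\tilde T_h$ with eigenvalues $e^{-\pi^2|n|^2h^2/2}$. The coefficients of $f$ in the normalized basis satisfy $\sum_n\pi^2|n|^2\hat f(n)^2=\|\nabla f\|_2^2\le1$. Since $1-e^{-u^2/2}\le\gamma u$, we obtain \eqref{eq:b1}.

The densities $g_h(s,\cdot)$ and $\tilde g_h(s,\cdot)$ both dominate $\varphi_h(s-\cdot)$ on $[0,1]$. We can therefore couple variables $V,\tilde V$ with these densities so that $\PP\{V\ne\tilde V\}\le1-z_h(s)$. Lemma \ref{le:kernel} gives $\E(V-\tilde V)^4\le Ch^4$, and so $\E(V-\tilde V)^2\le Ch^2(1-z_h(s))^{1/2}$. The integral of this bound over $s$ is at most $Ch^3$. Coupling the coordinates independently gives $\|T_hf-\tilde T_hf\|_2^2\le Cdh^3$, which proves \eqref{eq:b2}.

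For \eqref{eq:b3}, let $(\xi,V)$ have density $g_h$ on $[0,1]^2$, and put $\zeta=S_h(V)$. Then $\xi$ and $\zeta$ are uniform. Hoeffding's covariance identity gives
\[
\E[g(\xi)(f(\xi)-f(\zeta))]=\int_0^1\!\!\int_0^1g'(s)f'(t)D(s,t)\,ds\,dt
\]
for univariate Lipschitz $f,g$, where $D(s,t)=\min\{s,t\}-\PP\{\xi\le s,\zeta\le t\}$. This kernel equals $\PP\{\xi\le s,\zeta>t\}$ for $s\le t$, and $\PP\{\xi>s,\zeta\le t\}$ for $s\ge t$.

By Lemma \ref{le:layer}, $|\zeta-V|\le Ch$. Thus $\PP\{|\zeta-\xi|\ge u\mid\xi\}\le Ce^{-u/h}$, and integration over $\xi$ gives $0\le D(s,t)\le Che^{-|s-t|/h}$. By the Schur test, Lemma \ref{le:tensor} applies with $\kappa=Ch^2$. Hence $\|f-Rf\|_2\le Ch$ for $f\in\Lip$. The Lipschitz condition also gives $\|T_hf-Rf\|_2^2\le d\,\E(V-\zeta)^2=\beta_hdh^3$.
\end{proof}

\subsection{Stochastic quasi-interpolation}

In high dimensions, discretization costs little once the bandwidth exceeds $h_*$ by a fixed factor.

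\begin{lemma}\label{le:sampling}
For each $\lambda\in(1,2]$ there is $h(\lambda)\in(0,1/2]$, independent of $N$ and $d$, with the following property. If $h=\lambda h_*\le h(\lambda)$, then for all $f\in\Lip$,
\[
\E\|Q_h^rf-T_hf\|_2^2\le Cd\,e^{-d(\log\lambda)^2/12}\,h^2 .
\]
The same bound holds for $\tilde Q_h^rf-\tilde T_hf$.
\end{lemma}

\begin{proof}
Let $k_1$ be $g_h$ or $\tilde g_h$, and let $k$ be its tensor power. Denote the operators in \eqref{eq:TQ} by $T$ and $Q$.

\emph{Step 1: fourth moments.} Fix $x$, and put $r_j=|x-X_j|$ and $r_{\min}=\min_jr_j$. For $r\le\sqrt d$, the set $\Omega\cap\overline{B(x,r)}$ contains a cube of side $r/\sqrt d$. Hence $\PP\{r_{\min}>r\}\le\exp\{-N(r/\sqrt d)^d\}$, and $\E r_{\min}^4\le Cd^2h^4$.

If $r_j\ge\max\{2r_{\min},4\sqrt d\,h\}$, comparison with the nearest center and Lemma \ref{le:kernel} give
\[
w_j(x)\le6^de^{-3r_j^2/(8h^2)}\le6^de^{-4d}e^{-r_j^2/(8h^2)} .
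\]
Moreover,
\[
\E\sum_jr_j^4e^{-r_j^2/(8h^2)}\le Cd^2h^4N(8\pi h^2)^{d/2}\le Cd^2h^43^d .
\]
As $18<e^4$, it follows that $\E\sum_jw_j(x)r_j^4\le Cd^2h^4$. Applying Lemma \ref{le:kernel} in each coordinate also gives $\int k(x,y)|x-y|^4dy\le Cd^2h^4$. Therefore
\begin{equation}\label{eq:fourth}
\E|Qf(x)-Tf(x)|^4+\int_\Omega k(x,y)|f(y)-Tf(x)|^4dy\le Cd^2h^4 .
\end{equation}

\emph{Step 2: a fractional moment of the kernel.} Put $\theta=\log\lambda\in(0,1)$ and $\Delta=N^{-\theta}\iint k^{1+\theta}$. The function $k_1(s,t)-\varphi_h(s-t)$ is nonnegative and has integral at most $h$ over $[0,1]^2$. Also $k_1\le C/h$. By the mean value theorem,
\[
\iint k_1^{1+\theta}\le h^{-\theta}\big((2\pi)^{-\theta/2}(1+\theta)^{-1/2}+Ch\big).
\]
Since $N^{1/d}h=\lambda(2\pi e)^{-1/2}$, we get
\[
\Delta^{1/d}\le\lambda^{-\theta}\Big(\frac{e^\theta}{1+\theta}\Big)^{1/2}+Ch\le e^{-3\theta^2/4}+Ch\le e^{-\theta^2/2},
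\]
provided that $h(\lambda)$ is small enough.

\emph{Step 3: the quotient.} Let $X$ be uniform on $\Omega$ and independent of the centers. Then $Qf(X)-Tf(X)=M_1/M_0$, where
\[
M_0=\frac1N\sum_jk(X,X_j),\qquad M_1=\frac1N\sum_jk(X,X_j)\big(f(X_j)-Tf(X)\big).
\]
Apply \eqref{eq:vBE} conditionally on $X$, with $q=1+\theta/2$. Then use the Cauchy--Schwarz inequality with $k^q=k^{(1+\theta)/2}k^{1/2}$, together with \eqref{eq:fourth}. This gives
\[
\E|M_0-1|^q\le C\Delta^{1/2},\qquad\E|M_1|^q\le C\Delta^{1/2}(\sqrt d\,h)^q .
\]
For $0<u\le1$, Markov's inequality now yields
\[
\PP\{|M_1/M_0|>u\sqrt d\,h\}\le\PP\{M_0<\tfrac12\}+\PP\{|M_1|>\tfrac12u\sqrt d\,h\}\le C\Delta^{1/2}u^{-2}.
\]
By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, $\E|M_1/M_0|^2\le dh^2(u^2+C\Delta^{1/4}u^{-1})$. The choice $u=\Delta^{1/12}$ completes the proof.
\end{proof}

When $N^{1/d}$ is small we use a flat kernel instead. As $h\to\infty$, the weights of both schemes tend uniformly to $1/N$. By the cosine expansion, every $f\in\Lip$ has variance at most $\pi^{-2}$. The sample mean therefore has mean square error at most $2\pi^{-2}$. Hence, for all $N$ and $d$,
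\begin{equation}\label{eq:flat}
\Err_2(Q_h^r)\le1\quad\text{and}\quad\Err_2(\tilde Q_h^r)\le1\qquad\text{for sufficiently large }h .
\end{equation}

\subsection{The optimal error of positive rules}

Let $Q$ be a positive rule. Let $X$ be uniform on $\Omega$ and independent of $Q$. Given $X$ and $Q$, let $Y$ equal $X_j$ with probability $w_j(X)$. For bounded $f$ and $g$,
\begin{equation}\label{eq:pair}
\E[(f(X)-f(Y))g(X)]=\E\int_\Omega(f-Qf)g\,dx .
\end{equation}

\begin{lemma}\label{le:pair}
We have $\PP\{|X-Y|<\sqrt d\,h_*\}\le(\pi d)^{-1/2}$ and $\E|X-Y|^2\le2d\,\Err_1(Q)$.
\end{lemma}

\begin{proof}
By Stirling's inequality, a ball of radius $\sqrt d\,h_*$ has volume at most $(2\pi eh_*^2)^{d/2}(\pi d)^{-1/2}=N^{-1}(\pi d)^{-1/2}$. A union bound over the centers gives the first claim.

For the second, use $(s-t)^2=2s(s-t)-(s^2-t^2)$, where $s+\frac12$ and $t+\frac12$ are the $i$th coordinates of $X$ and $Y$. The functions $x_i$ and $(x_i-\frac12)^2$ belong to $\Lip$, and $|2s|\le1$. By \eqref{eq:pair}, $\E(s-t)^2\le2\Err_1(Q)$. Now sum over $i$.
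\end{proof}

\begin{theorem}\label{th:pos}
For all $N,d\ge1$ and $1\le p\le2$,
\[
\tfrac1{50}N^{-1/d}\le\Err_p^+(N,d)\le CN^{-1/d}.
\]
If $d\to\infty$ and $N^{1/d}\to\infty$, then $\Err_2^+(N,d)\sim\gamma h_*$. Both upper bounds are attained by $\tilde Q_h^r$ with a suitable bandwidth.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} If $2h_*\le h(2)$, combine \eqref{eq:b1} with Lemma \ref{le:sampling} for $\lambda=2$. Otherwise $N^{-1/d}\ge c$, and \eqref{eq:flat} suffices. In the asymptotic regime, the same combination gives $\limsup\Err_2(\tilde Q^r_{\lambda h_*})/h_*\le\lambda\gamma$ for every $\lambda\in(1,2]$. Let $\lambda\downarrow1$.

\emph{The uniform lower bound.} Let $Q$ be a positive rule. Take $f(x)=g(x)=\cos(\nu\cdot x+U)$. Here $\nu$ is a centered Gaussian vector with covariance $I/(dh_*^2)$, $U$ is uniform on $[0,2\pi]$, and both are independent of each other and of $(X,Y,Q)$. The Lipschitz constant of $f$ is at most $|\nu|$, and $\E|\nu|\le1/h_*$. Averaging \eqref{eq:pair} over $\nu$ and $U$, and using Lemma \ref{le:pair}, we find
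\[
\frac{\Err_1(Q)}{h_*}\ge\frac12\,\E\Big[1-\exp\Big\{-\frac{|X-Y|^2}{2dh_*^2}\Big\}\Big]\ge\frac12(1-e^{-1/2})(1-\pi^{-1/2})>\frac{\sqrt{2\pi e}}{50}.
\]

\emph{The sharp lower bound.} We superpose $n$ orthogonal waves, so that the gradient has almost constant length. On $\R^n$ put
\[
W_0(z)=\sqrt{\frac2n}\sum_{l=1}^n\cos z_l,\qquad J(z)=|\nabla W_0(z)|^2=\frac2n\sum_{l=1}^n\sin^2z_l .
\]
Let $\sigma$ be the projection of $\R$ onto $[-n^{1/8},n^{1/8}]$. Let $\chi$ equal $1$ up to $1+n^{-1/4}$, vanish from $1+2n^{-1/4}$ on, and be linear in between. Set $W=\sigma(W_0)\chi(J)$. Since $|\nabla J|\le2n^{-1/2}$, the Lipschitz constant of $W$ is at most
\[
\ell_n=(1+2n^{-1/4})^{1/2}+2n^{-1/8},
\]
which tends to $1$.

Let $U$ now be uniform on $[0,2\pi]^n$. Then $\E W_0(U)^2=1$, $\E W_0(U)^4\le3$, $\E J(U)=1$ and $\operatorname{Var}J(U)=1/(2n)$. Thus $\PP\{W(U)\ne W_0(U)\}\to0$. As $|W|\le|W_0|$, we get $b_n:=\E[W(U)W_0(U)]\to1$. The function $W$ is periodic, symmetric, and even in each variable. Therefore
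\[
\E[W(U+z)W_0(U+z')]=\frac{b_n}n\sum_{l=1}^n\cos(z_l-z_l').
\]

Let $d\ge n$, and let $\Theta$ consist of $n$ rows of an independent Haar orthogonal $d\times d$ matrix. Let $u$ be the maximizer in the definition of $\gamma$. Apply \eqref{eq:pair} to
\[
f(x)=W(U+u\Theta x/h_*),\qquad g(x)=W_0(U+u\Theta x/h_*).
\]
Average over $U$ and $\Theta$. Since $\E\|g\|_2^2=1$, the Cauchy--Schwarz inequality gives
\[
\frac{\ell_nu}{h_*}\,\Err_2(Q)\ge b_n\E\Big[1-\cos\frac{u|X-Y|\vartheta_1}{h_*}\Big]\ge b_n\big(1-e^{-u^2/2}-o(1)\big).
\]
The last step uses \eqref{eq:cos} and Lemma \ref{le:pair}. The term $o(1)$ tends to zero as $d\to\infty$, uniformly in $N$ and $Q$. Let $d\to\infty$ and then $n\to\infty$.
\end{proof}

\subsection{The optimal error of distance rules}

The following lemma shows that distance rules cannot avoid the boundary term in \eqref{eq:b3}.

\begin{lemma}\label{le:lower}
For each $\tau\in(0,1)$ there is $L=L(\tau)$ with the following property. If $h_*\le1/L$ and $dh_*\ge L$, then every distance rule satisfies
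\[
\Err_1(Q)\ge\min\big\{1/L,\ (1-\tau)\sqrt{\beta dh_*^3}\big\}.
\]
\end{lemma}

\begin{proof}
For $0<h\le\eta\le1/2$ and $0\le v\le1/h$, put
\[
H_{\eta,h}(v)=\Big((1-\eta)v-(1+\eta)^2\frac{S_h(hv)}h-3\eta\Big)_+ .
\]
By Lemma \ref{le:layer}, $H_{\eta,h}\to H$ pointwise as $\eta,h\to0$. By Fatou's lemma we can fix $\eta=\eta(\tau)$ so that
\begin{equation}\label{eq:eta}
2\int_0^{1/h}H_{\eta,h}(v)^2dv\ge(1-\tau/2)^2\beta\qquad\text{for all }0<h\le\eta .
\end{equation}
The hypotheses imply $d\ge L^2$. For large $L$ we thus have $h_*\le\eta$ and $d\ge d(\eta)$. We may assume that $\Err_1(Q)\le1/L$.

\emph{Step 1: a typical set.} For $x\in\Omega$, put $x^*=(1-x_1,\dots,1-x_d)$ and $F_x(t)=d^{-1}\#\{i:x_i\le t\}$. With $b(t)=\eta(t+h_*)$, define
\[
A=\{x\in\Omega:\ |F_x(t)-t|\le b(t)\text{ and }|F_{x^*}(t)-t|\le b(t)\text{ for all }t\in[0,1]\}.
\]
The process $F_X(t)/t$ is a reverse martingale with mean $1$ and variance at most $1/(dt)$. Let $t_0=\eta h_*/2$. By Doob's inequality, $|F_X(t)-t|\le\eta t$ for all $t\ge t_0$, except with probability $1/(\eta^2dt_0)$. On that event, monotonicity gives $|F_X(t)-t|\le\eta h_*$ for $t<t_0$. The same applies to $X^*$, so
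\begin{equation}\label{eq:A}
\PP\{X\notin A\}\le\frac4{\eta^3dh_*}.
\end{equation}
In particular, $A$ is nonempty for large $L$. Our test function is $f=\operatorname{dist}(\cdot,A)\in\Lip$.

\emph{Step 2: a convex minorant.} Let $y\in\Omega$ and $z\in A$. For $s\le t$ we have $F_z(s)\ge s-b(t)$. Hence
\begin{align*}
\sum_i(y_i-z_i)_+^2&=2\int_0^1\!\!\int_0^t\#\{i:z_i\le s,\ y_i>t\}\,ds\,dt\\
&\ge2d\int_0^1\!\!\int_0^t\big(s-b(t)-F_y(t)\big)_+\,ds\,dt
=d\int_0^1\big(t-b(t)-F_y(t)\big)_+^2dt .
\end{align*}
The same argument for $y^*$ and $z^*$ bounds $\sum_i(z_i-y_i)_+^2$. Adding the two bounds gives
\begin{equation}\label{eq:minorant}
f(y)\ge\sqrt d\,\Big(\int_0^1\Big[\big(t-b(t)-F_y(t)\big)_+^2+\big(t-b(t)-F_{y^*}(t)\big)_+^2\Big]dt\Big)^{1/2}.
\end{equation}
The right side is a convex, nonincreasing function of the pair $(F_y,F_{y^*})$.

\emph{Step 3: averages over spheres.} Condition on $X=x$ and on all the distances $|x-X_j|$. Since $Q$ is a distance rule, the weights are then fixed. So the index of $Y$ is conditionally independent of the positions of the centers. It follows that, given $X=x$ and $|X-Y|=r$, the point $Y$ has the law of a uniform point $U\in\Omega$ conditioned on $|U-x|=r$. Write $\E_{x,r}$ for this conditional expectation. Suppose that
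\begin{equation}\label{eq:good}
x\in A,\qquad dh_*^2\le r^2\le d\eta^2/20 .
\end{equation}
By Lemma \ref{le:sphere} and continuity, $r^2=\Gamma_x(h)$ for some $h\in[h_*,\eta]$.

The function $G(s)=\int_0^tg_h(s,y)\,dy$ takes values in $[0,1]$. It is nonincreasing in $s$, because the family $g_h(s,\cdot)$ has a monotone likelihood ratio. Its superlevel sets are therefore initial intervals. Applying $F_x(s)\le(1+\eta)s+\eta h_*$ to these intervals and integrating over the level gives
\[
\frac1d\sum_iG(x_i)\le(1+\eta)S_h(t)+\eta h_* .
\]
Lemma \ref{le:sphere} now yields, for almost every $(x,r)$ satisfying \eqref{eq:good},
\begin{equation}\label{eq:meanF}
\E_{x,r}F_Y(t)\le(1+\eta)^2S_h(t)+2\eta h,\qquad t\in[0,1].
\end{equation}
By symmetry, the same bound holds for $F_{Y^*}$. Apply Jensen's inequality to \eqref{eq:minorant} and substitute $t=hv$. With \eqref{eq:eta}, we obtain
\[
\E_{x,r}f(Y)\ge\Big(2dh^3\int_0^{1/h}H_{\eta,h}(v)^2dv\Big)^{1/2}\ge(1-\tau/2)\sqrt{\beta dh_*^3}.
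\]

\emph{Step 4: conclusion.} By \eqref{eq:A}, Lemma \ref{le:pair} and Markov's inequality, the pair $(X,|X-Y|)$ violates \eqref{eq:good} with probability at most
\[
\frac4{\eta^3dh_*}+\frac1{\sqrt{\pi d}}+\frac{40\,\Err_1(Q)}{\eta^2}\le\frac{45}{\eta^3L}.
\]
This is at most $\tau/2$ for large $L$. Since $f\ge0$ and $f=0$ on $A$, identity \eqref{eq:pair} with $g=-\mathbf 1_A$ gives
\[
\Err_1(Q)\ge\E[f(Y)\mathbf 1_A(X)]\ge(1-\tau/2)^2\sqrt{\beta dh_*^3}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:dist}
For all $N,d\ge1$ and $1\le p\le2$,
\[
\Err_p^{\rm dist}(N,d)\asymp\min\{1,\ N^{-1/d}+\sqrt d\,N^{-3/(2d)}\}.
\]
Moreover, as $d\to\infty$:
\begin{enumerate}
\item if $N^{1/d}/d^{1/3}\to\infty$ and $N^{1/d}/d\to0$, then $\Err_p^{\rm dist}(N,d)\sim\sqrt{\beta dh_*^3}$;
\item if $N^{1/d}/d\to\infty$, then $\Err_2^{\rm dist}(N,d)\sim\gamma h_*$.
\end{enumerate}
All upper bounds are attained by the Gaussian scheme $Q_h^r$ with a suitable bandwidth.
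\end{theorem}

\begin{proof}
The uniform upper bound follows from \eqref{eq:b2}, Lemma \ref{le:sampling} with $\lambda=2$, and \eqref{eq:flat}.

For the lower bound, Theorem \ref{th:pos} gives $\Err_1^{\rm dist}\ge ch_*$. Let $L=L(1/2)$. If $h_*>1/L$, this is already a positive absolute constant. If $dh_*<L$, it suffices because $\sqrt{dh_*^3}\le\sqrt L\,h_*$. In the remaining case, combine it with Lemma \ref{le:lower}.

In case (1) we have $dh_*\to\infty$ and $dh_*^3\to0$, so $h_*=o(\sqrt{dh_*^3})$. The upper bound follows from \eqref{eq:b3} and Lemmas \ref{le:layer} and \ref{le:sampling}, on letting $\lambda\downarrow1$. The lower bound follows from Lemma \ref{le:lower}, on letting $\tau\downarrow0$.

In case (2) we have $\sqrt{dh_*^3}=o(h_*)$. Use \eqref{eq:b2}, Lemma \ref{le:sampling} with $\lambda\downarrow1$, and Theorem \ref{th:pos}.
\end{proof}

We finish by expressing the results as numbers of centers and extending them to H\"older classes. Let $N^+(\epsilon,d)$ and $N^{\rm dist}(\epsilon,d)$ be the least $N$ for which $\Err_p^+(N,d)\le\epsilon$ and $\Err_p^{\rm dist}(N,d)\le\epsilon$, respectively.

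\begin{corollary}\label{co:count}
Let $1\le p\le2$.
\begin{enumerate}
\item There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $d$,
\[
N^+(\epsilon,d)^{1/d}\asymp\epsilon^{-1},\qquad N^{\rm dist}(\epsilon,d)^{1/d}\asymp\epsilon^{-1}+d^{1/3}\epsilon^{-2/3}.
\]
\item Every positive rule satisfies $(\E\|Qf-f\|_p^p)^{1/p}\le2\,\omega_f(\Err_p(Q))$ for all $f\in C(\Omega)$.
\item Let $0<s\le1$, and replace $\Lip$ by the class of functions with $\omega_f(t)\le t^s$ for all $t$. Then the two optimal errors are within absolute constant factors of $\Err_p^+(N,d)^s$ and $\Err_p^{\rm dist}(N,d)^s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows by inverting \eqref{eq:main1} and \eqref{eq:main2}.

For (2), put $t=\Err_p(Q)$ and $g(x)=\min_y\{f(y)+\omega_f(t)|x-y|/t\}$. Then $g$ has Lipschitz constant at most $\omega_f(t)/t$. Subadditivity of $\omega_f$ gives $0\le f-g\le\omega_f(t)$. So each of $g$ and $f-g$ contributes an error of at most $\omega_f(t)$.

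The upper bounds in (3) follow from (2). The function $\cos(\nu\cdot x+U)$ has H\"older constant at most $2|\nu|^s$, so the proof of Theorem \ref{th:pos} gives the lower bound $ch_*^s$.

For distance rules we repeat the proof of Lemma \ref{le:lower} with the test function $f^s$. The second claim of Lemma \ref{le:pair} holds for the H\"older error, because its test functions have H\"older constant at most $1$. Choose $\eta$ so that $\int_0^1H_{\eta,h}^2\ge\frac12\int_0^1H^2$ for $h\le\eta$. In Step 3, put
\[
f_h(y)=\sqrt d\,\Big(\int_0^h(t-b(t)-F_y(t))_+^2dt\Big)^{1/2}.
\]
Then $f_h\le f$ and $f_h\le\sqrt{dh^3}$. Also $\E_{x,r}f_h(Y)\ge c\sqrt{dh^3}$, by \eqref{eq:meanF} and Jensen's inequality. Hence $\E_{x,r}f(Y)^s\ge c(dh_*^3)^{s/2}$. Step 4 and the case distinction in Theorem \ref{th:dist} are unchanged.
\end{proof}

\section{Two examples}

The first example shows that the superexponential cost does not extend to all convolution kernels.

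\begin{example}
Let $0<h\le1$, and put $\Psi(v)=\prod_i\sum_{n\in\mathbb Z}\varphi_h(v_i+n)$. Only the values on $[-1,1]^d$ enter the scheme. After a smooth cutoff outside this set, normalization and dilation, $\Psi$ is admissible in \cite{GHSZ}. Define $T$ and $Q$ by \eqref{eq:TQ} with $k(x,y)=\Psi(x-y)\le(2/h)^d$.

Let $\xi$ be uniform on $[0,1]$, and let $\zeta=\xi+hZ\bmod1$ with $Z$ independent of $\xi$. The pair is exchangeable, and $\E|\xi-\zeta|\le2h$. Thus
\[
|\E[g(\xi)(f(\xi)-f(\zeta))]|=\tfrac12|\E[(g(\xi)-g(\zeta))(f(\xi)-f(\zeta))]|\le h\|g'\|_{L^2}\|f'\|_{L^2}.
\]
Lemma \ref{le:tensor} gives $\|f-Tf\|_2\le\sqrt{2h}$ for $f\in\Lip$.

Following \cite{GHSZ}, write $Qf-Tf=M_1+(1-M_0)(Qf-Tf)$, with $M_0,M_1$ as in Lemma \ref{le:sampling}. The oscillation of $f$ is at most $\sqrt d$, so a variance computation gives
\[
\Err_2(Q)\le\sqrt{2h}+2\sqrt{d(2/h)^d/N}.
\]
For $0<\epsilon\le1$ take $h=\epsilon^2/8$. Then $N\ge d(4/\epsilon)^{2d+2}$ centers give error at most $\epsilon$. By Theorem \ref{th:pos}, every nonnegative kernel needs $N\ge(50\epsilon)^{-d}$. Hence, over the full kernel class of \cite{GHSZ} with uniform centers, the least number of centers satisfies $\log N\asymp d\log(1/\epsilon)$ for $\epsilon\le1/100$. We have not determined the exact power of $\epsilon$ for this class.
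\end{example}

The second example is a standard orthogonal series estimator. It shows that the exponential cost comes from positivity.

\begin{example}
Let $M$ be a positive integer, and let $K$ be the reproducing kernel of the span of the cosine products with $|n|\le M$. Then $K(y,y)\le\#\{n\in\mathbb Z^d:|n|\le M\}\le(2d+1)^{M^2}$. For $N\ge2$ independent uniform centers, put
\[
Qf(x)=f(X_1)+\frac1{N-1}\sum_{j=2}^N\big(f(X_j)-f(X_1)\big)K(x,X_j).
\]
The weights sum to one but may be negative. Given $X_1$, the mean of $Qf$ is the orthogonal projection of $f$ onto this span. Hence, for $f\in\Lip$,
\[
\E\|Qf-f\|_2^2\le\frac1{\pi^2M^2}+\frac{2(2d+1)^{M^2}}{\pi^2(N-1)} .
\]
For a small fixed accuracy, a number of uniform centers polynomial in $d$ therefore suffices with signed weights. Nonnegative weights need exponentially many, and nonnegative radial weights need $d^{d/3}e^{O(d)}$.
\end{example}

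\begin{thebibliography}{99}

\bibitem{vBE} B. von Bahr and C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist. \textbf{36} (1965), 299--303.

\bibitem{BDKKW} B. Bauer, L. Devroye, M. Kohler, A. Krzy\.zak, and H. Walk, \emph{Nonparametric estimation of a function from noiseless observations at random points}, J. Multivariate Anal. \textbf{160} (2017), 93--104.

\bibitem{BM} G. Biroli and M. M\'ezard, \emph{Kernel density estimators in large dimensions}, preprint, 2024.

\bibitem{BJ} M. Buhmann and J. J\"ager, \emph{Quasi-interpolation}, Cambridge University Press, 2022.

\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. \textbf{28} (2018), 1099--1135.

\bibitem{DF1} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), 397--423.

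\bibitem{DF2} P. Diaconis and D. Freedman, \emph{Conditional limit theorems for exponential families and finite versions of de Finetti's theorem}, J. Theoret. Probab. \textbf{1} (1988), 381--410.

\bibitem{GHSZ} W. Gao, L. Hu, X. Sun, and X. Zhou, \emph{Quasi-interpolation with random sampling centers}, arXiv:2512.19988, 2025.

\bibitem{GSWZ} W. Gao, X. Sun, Z. Wu, and X. Zhou, \emph{Multivariate Monte Carlo approximation based on scattered data}, SIAM J. Sci. Comput. \textbf{42} (2020), A2262--A2280.

\bibitem{HKNPU} A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, \emph{On the power of random information}, arXiv:1903.00681, 2019.

\bibitem{KK} M. Kohler and A. Krzy\.zak, \emph{Optimal global rates of convergence for interpolation problems with random design}, Statist. Probab. Lett. \textbf{83} (2013), 1871--1879.

\bibitem{Ko} P. P. Korovkin, \emph{Linear operators and approximation theory}, Hindustan Publishing Corp., Delhi, 1960.

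\bibitem{KNS} D. Krieg, E. Novak, and M. Sonnleitner, \emph{Recovery of Sobolev functions restricted to iid sampling}, Math. Comp. \textbf{91} (2022), 2715--2738.

\bibitem{Ku} R. J. Kunsch, \emph{High-dimensional function approximation: breaking the curse with Monte Carlo methods}, arXiv:1704.08213, 2017.

\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c, \emph{Hubs in space: popular nearest neighbors in high-dimensional data}, J. Mach. Learn. Res. \textbf{11} (2010), 2487--2531.

\bibitem{Sc} E. F. Schuster, \emph{Incorporating support constraints into nonparametric estimators of densities}, Comm. Statist. Theory Methods \textbf{14} (1985), 1123--1136.

\bibitem{Sh} D. Shepard, \emph{A two-dimensional interpolation function for irregularly-spaced data}, Proc. 23rd ACM National Conference, 1968, 517--524.

\end{thebibliography}

\end{document}
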